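# The average number of faces of exact state uncertainty sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper counts the faces of the polytope of states of a scalar linear discrete-time plant that are consistent with a known initial state, interval-bounded disturbances and noisy measurements. The count is averaged, with respect to volume, over all measurement records that can occur. We show that this average is a weighted average of face numbers of explicit zonotopes, and that for every minimal plant it tends to a finite limit with time. For almost every second-order plant the limit is found in terms of the mean width of the set in the output direction. For almost every stable plant of order $m$, as the sensor noise bound tends to infinity, the limit is asymptotic to an explicit constant times that bound raised to the power $m(m-1)/2$.

## 1. Introduction

Suppose a linear plant is driven by a disturbance known only to lie in an interval, and is observed through a sensor whose error also lies in an interval. The states it can occupy at time $k$, given the readings so far, form a polytope $S_k$, the *uncertainty set*. Recursive estimation of this set goes back to Schweppe [10] and Witsenhausen [13]. A method that lists the vertices or facets of $S_k$ pays for each of them, so it matters how many there are.

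Hill, Luo and Schwerdtfeger [7] propagate boundary points of $S_k$ exactly, by aligning the signals of the plant with those of a dual regulator. In their recursion a vertex can disappear, survive, split in two, or be drawn out into an edge. These rules leave room for exponential growth. So does the description of $S_k$ as a projection of a $k$-dimensional polytope with at most $4k$ facets, since even planar projections of such polytopes can have exponentially many vertices [2]. In a sequel [8] the same authors report simulations showing no long-term growth at order five, and they leave open what happens at higher orders.

We ask how these gains and losses balance when all possible measurement records are taken together. The estimation problem comes with no probability distribution. But the possible records of length $k$ form a convex body, and we can average over it with respect to volume. This is not the distribution of the record under independent random disturbances. We make no claim about that distribution, or about the worst record.

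The average turns out to satisfy an exact identity. Although $S_k$ need not be a zonotope, or even centrally symmetric, its mean face numbers are those of a mixture of zonotopes with $k$ generators. They are therefore $O(k^{m-1})$ for a plant of order $m$, with a constant that depends only on $m$. For a minimal plant the mixture has a renewal structure, and the mean face numbers converge as $k\to\infty$. We evaluate the limit for generic second-order plants. For generic stable plants of any order we find its asymptotic form when the sensor is very noisy. It then grows like the noise bound to the power $m(m-1)/2$, with a constant given by minors of the plant's Hankel matrix.

The closest earlier result is due to Swan [12]. He showed that a uniformly translated $k$-dimensional slice of a cube has $2^k$ vertices on average. Our identity extends this to projections of slices and to faces of all dimensions. Its weights are the terms in the classical formula for the volume of a zonotope [11]. The device of fixing a basis and counting its optimal sign patterns comes from the work of Haimovich [6] and Adler [1] on sign-invariant random linear programs. The dependence pattern found in Section 5 is that of a nested matroid, see [3]. The use of irreducible pieces and local surgery in Section 6 is modelled on Kesten's treatment of self-avoiding walks [9].

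## 2. Problem formulation

### 2.1. Notation and preliminaries

The number of $j$-dimensional faces of a polytope $S$ is denoted $f_j(S)$. The *tangent cone* of $S$ at $x\in S$ is the cone generated by $S-x$. If $\Pi$ is linear, the tangent cone of $\Pi S$ at $\Pi x$ is the image under $\Pi$ of the tangent cone of $S$ at $x$.

Vectors $u_1,\dots,u_k$ spanning $\mathbb R^m$ generate the zonotope $U=\sum_i[-u_i,u_i]$. The hyperplanes $u_i^\perp$, $u_i\ne0$, divide $\mathbb R^m$ into relatively open cones, called *cells*. The $j$-faces of $U$ correspond to the cells of codimension $j$ [14, Lecture 7]. For $0\le j<m$ we have the classical bounds

$$2^{m-j}\binom mj\le f_j(U)\le \Phi_j(k):=2\binom kj\sum_{i=0}^{m-j-1}\binom{k-j-1}{i}.\tag{2.1}$$

Equality holds on the right when every $m$ of the vectors are independent; see [4].

### 2.2. Transfer function and state-space descriptions

The plant has transfer function $P(\lambda)=\hat n(\lambda)/\hat d(\lambda)$, where

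$$\hat n(\lambda)=n_0+n_1\lambda+\dots+n_m\lambda^m,\qquad \hat d(\lambda)=1+d_1\lambda+\dots+d_m\lambda^m .$$

We put $d_0=1$; the indices are one less than in [7]. Throughout, the plant is *minimal of order* $m\ge1$. That is, the two real polynomials are coprime and at least one has degree $m$. The plant is *stable* if $\hat d$ has no zero in $|\lambda|\le1$.

In the controllability form of [7], the input $v$, the output $y$ and the state are expressed through a scalar sequence $\xi$:

$$v_t=\sum_{l=0}^m d_l\xi_{t-l},\qquad y_t=\sum_{l=0}^m n_l\xi_{t-l},\qquad x_t=(\xi_{t-m+1},\dots,\xi_t)^T.\tag{2.2}$$

Thus $y_{t+1}=Cx_t+n_0v_{t+1}$ for a fixed row vector $C$. The linear map taking $\xi_{t-2m+1},\dots,\xi_t$ to the inputs and outputs at times $t-m+1,\dots,t$ is given by the Sylvester matrix of $\hat n$ and $\hat d$. By minimality it is invertible.

The measurement is $z_t=y_t+w_t$, and it is known that $|v_t|\le1$ and $|w_t|\le1$. The initial state is known. Changing it only translates the sets defined below, so we take $\xi_t=0$ for $t\le0$.

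### 2.3. The uncertainty set and the set of records

Regard $y_1,v_1,\dots,y_k,v_k$ as linear forms in $\xi=(\xi_1,\dots,\xi_k)$. In this order they are the rows of a $2k\times k$ matrix $G=G_k$. The rows $y_t$ and $v_t$ are said to have *time* $t$. They are supported in columns $t-m,\dots,t$.

For a record $z\in\mathbb R^k$ put $c(z)=(z_1,0,\dots,z_k,0)^T$. For $k\ge m$ let $\Pi\xi=x_k$. Then

$$\Xi(z):=\{\xi:\|G\xi-c(z)\|_\infty\le1\},\qquad S_k(z)=\Pi\,\Xi(z).$$

The records that can occur form the convex body $Z_k:=\{z:\Xi(z)\ne\emptyset\}$. The problem addressed is to determine

$$F_j(k):=\frac1{\operatorname{vol}Z_k}\int_{Z_k}f_j(S_k(z))\,dz,\qquad 0\le j<m\le k .$$

## 3. Statement of the results

Some definitions are needed first. For a set $I$ of rows, $G_I$ denotes the corresponding submatrix of $G$.

**Definition 3.1.** A *basis of length* $k$ is a set $I$ of $k$ independent rows of $G_k$. Its *weight* is $\operatorname{wt}(I)=|\det G_I|$. The total weight of all bases of length $k$ is $W_k$, with $W_0=1$, and $p_k(I):=\operatorname{wt}(I)/W_k$. For $k\ge m$, the *zonotope of* $I$ is
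$$U_I:=\Pi G_I^{-1}[-1,1]^k .$$
Its generators are the columns $u_i$, $i\in I$, of $\Pi G_I^{-1}$.

**Definition 3.2.** The *depth* of a set $I$ of rows at time $t$ is
$$\delta_t(I):=t-\#\{\text{rows of }I\text{ with time}\le t\}.$$
The plant is *generic* if the following holds for every basis $I$ of length $k\ge m$. Whenever $J\subseteq I$ has $m$ elements and $\delta_t(I\setminus J)\le m$ for all $t\le k$, the rows of $I\setminus J$ remain independent after the last $m$ columns are deleted.

Thus genericity asks that certain minors vanish only when the band structure of $G$ forces them to. It is unaffected by scaling $\hat n$. The next Proposition is proved in the Appendix.

**Proposition 3.3.** *Almost every plant of order $m$ is generic, with respect to Lebesgue measure on the coefficients. So is almost every plant of order $m$ with $n_0=0$.*

The main results are now presented. The first is proved in Section 4, and the others depend on it.

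**Theorem 3.4.** *For $0\le j<m\le k$,*
$$F_j(k)=\sum_I p_k(I)\,f_j(U_I),\tag{3.1}$$
*where the sum is over the bases of length $k$. Consequently $2^{m-j}\binom mj\le F_j(k)\le\Phi_j(k)$. For a generic plant, $\Phi_j(k)$ is the number of $j$-faces of the set of states that are possible at time $k$ when no measurements are taken.*

So for a generic plant the measurements do not, on average, add faces. The next two Theorems are proved in Section 6.

**Theorem 3.5.** *For every minimal plant, stable or not, and for $0\le j<m$, the limit $F_j(\infty):=\lim_{k\to\infty}F_j(k)$ exists and is finite.*

**Theorem 3.6.** *Let $m=2$, and let $\Delta_k$ be the average over $Z_k$ of the length of the interval $CS_k(z)$. Then $\Delta_k$ converges to some $\Delta>0$, and*
$$F_0(\infty)\le 6+\frac{4(1+|n_0|)}{\Delta},$$
*with equality if the plant is generic.*

To state the last Theorem, write $P(\lambda)=\sum_{t\ge0}g_t\lambda^t$ and define

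$$\mu_l=\mu_l(P):=\sum_{0=a_1<\dots<a_l}\ \ \sum_{0<b_1<\dots<b_l}\Big|\det\big(g_{a_p+b_q}\big)_{p,q=1}^l\Big| ,\tag{3.2}$$

the sums being over integers. For example, $\mu_1=\sum_{t\ge1}|g_t|$. Replacing $P$ by $\varepsilon P$ is equivalent to keeping $P$ and allowing sensor errors of size $1/\varepsilon$. We write $F_j(\infty;\varepsilon P)$ to show the dependence on the plant.

**Theorem 3.7.** *Let $P$ be stable and generic. Then $0<\mu_l<\infty$ for $1\le l\le m$, and for $0\le j<m$,*
$$\lim_{\varepsilon\downarrow0}\ \varepsilon^{m(m-1)/2}\,F_j(\infty;\varepsilon P)=\frac{2\binom{m-1}{j}}{\mu_1\mu_2\cdots\mu_{m-1}} .\tag{3.3}$$
*If $P$ is stable but not generic, the $\mu_l$ are still positive and finite, and the upper limit is at most the right hand side.*

This is proved in Section 7. Section 8 deduces a corresponding law for very accurate sensors.

## 4. Averaging the aligned solutions

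Fix $k\ge m$. For a basis $I$ and signs $\sigma\in\{-1,1\}^I$, let $\xi(I,\sigma,z)$ be the solution of $(G\xi-c(z))_I=\sigma$. It is the trajectory on which the disturbances indexed by $I$ take prescribed extreme values. Put

$$Z(I,\sigma):=\{z:\xi(I,\sigma,z)\in\Xi(z)\}.$$

**Proposition 4.1.** *The set $Z(I,\sigma)$ is a parallelepiped of volume $2^k\operatorname{wt}(I)$, whatever $\sigma$ may be.*

*Proof.* Put $e=G\xi-c(z)$. The map $(\xi,z)\mapsto e$ has determinant $\pm1$, because the entries of $e$ are those of $v$ and $y-z$, and $\xi\mapsto v$ is triangular with unit diagonal. The map $(\xi,z)\mapsto(e_I,z)$ has determinant $\pm\det G_I$. Hence, for fixed $e_I=\sigma$, the record $z$ is an affine function of the other $k$ entries of $e$, with Jacobian $\pm\det G_I$. The set $Z(I,\sigma)$ is the image of $[-1,1]^k$ under this function. ∎

Call $z\in Z_k$ *regular* if it lies on the boundary of none of these parallelepipeds. Almost every record is regular.

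The rows active at a vertex of $\Xi(z)$ contain a basis $I$. If another row were active, $z$ would lie on the boundary of the corresponding $Z(I,\sigma)$. So for regular $z$ the vertices of $\Xi(z)$ correspond bijectively to the pairs $(I,\sigma)$ with $z\in Z(I,\sigma)$. The edges leaving such a vertex have directions $-\sigma_i\eta_i$, where $\eta_i$, $i\in I$, are the columns of $G_I^{-1}$. Note that $u_i=\Pi\eta_i$.

Fix a vector $a\in\mathbb R^k$ that is orthogonal to no column of any $G_I^{-1}$.

**Definition 4.2.** The pair $(I,\sigma)$ is *extreme* if

(a) there is $x^*\in\mathbb R^m$ such that $\sigma_i\langle x^*,u_i\rangle>0$ whenever $u_i\ne0$; and

(b) $\sigma_i\langle a,\eta_i\rangle>0$ whenever $u_i=0$.

The numbers $\langle x^*,u_i\rangle$, extended by zero outside $I$, are the regulator signals of [7], and (a) is an alignment condition. Condition (b) only breaks ties. Neither condition involves the record.

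For fixed $I$, the extreme pairs correspond bijectively to the vertices $\sum_i\sigma_iu_i$ of $U_I$. The tangent cone of $U_I$ at such a vertex is

$$K(I,\sigma):=\operatorname{cone}\{-\sigma_iu_i:i\in I\}.$$

**Proposition 4.3.** *Let $z$ be regular. Then $(I,\sigma)\mapsto\Pi\xi(I,\sigma,z)$ is a bijection from the extreme pairs with $z\in Z(I,\sigma)$ to the vertices of $S_k(z)$. The tangent cone of $S_k(z)$ at the image of $(I,\sigma)$ is $K(I,\sigma)$.*

*Proof.* Let $\xi=\xi(I,\sigma,z)$ be any vertex of $\Xi(z)$. Projecting its tangent cone shows that the tangent cone of $S_k(z)$ at $\Pi\xi$ is $K(I,\sigma)$. So $\Pi\xi$ is a vertex if and only if this cone is pointed, which is (a).

The fibre of $\Xi(z)$ over a vertex of $S_k(z)$ is a face of $\Xi(z)$. If $\xi$ is a vertex of that face, the edges of the face at $\xi$ are those with $u_i=0$. Hence (b) says that $\xi$ maximizes $\langle a,\cdot\rangle$ over the fibre. Since $\langle a,\cdot\rangle$ is constant on no edge, each such fibre has exactly one maximizing vertex. ∎

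**Proof of Theorem 3.4.** Choose $b\in\mathbb R^m$ orthogonal to no non-zero generator of any $U_I$. For a pointed cone $K$ and $0\le j\le m$, let $\varphi_j(K)$ be the number of $j$-faces of $K$ on which $\langle b,\cdot\rangle\le0$.

Let $S$ be one of the $U_I$, or $S_k(z)$ for a regular $z$. It has dimension $m$, and each of its edges is parallel to one of the generators. So each face of $S$ has exactly one vertex maximizing $\langle b,\cdot\rangle$. It follows that $f_j(S)$ is the sum of $\varphi_j$ over the tangent cones at the vertices of $S$. By Propositions 4.3 and 4.1,

$$\int_{Z_k}f_j(S_k(z))\,dz=\sum_{(I,\sigma)\text{ extreme}}\varphi_j(K(I,\sigma))\operatorname{vol}Z(I,\sigma)=2^k\sum_I\operatorname{wt}(I)f_j(U_I).$$

Taking $j=m$ gives

$$\operatorname{vol}Z_k=2^kW_k,\tag{4.1}$$

and (3.1) follows. The bounds come from (2.1).

For the last statement we use Jacobi's formula for the minors of an inverse matrix. For $J\subseteq I$ with $m$ elements it gives

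$$\operatorname{wt}(I)\,|\det(u_i)_{i\in J}|=|\det(G_{I\setminus J}\text{ with its last }m\text{ columns deleted})|.\tag{4.2}$$

If $I=\{v_1,\dots,v_k\}$, then $U_I$ is the set of states possible without measurements, and $\delta_t(I\setminus J)\le m$ for every $J$. For a generic plant, any $m$ generators of this $U_I$ are therefore independent. ∎

## 5. The zonotope of a basis

We now estimate $f_j(U_I)$ from the depth of $I$. For a basis of length $k$ the depth is zero at times $0$ and $k$, and it changes by at most one at each step. It is never negative, since the rows with time at most $t$ involve only $t$ columns.

**Proposition 5.1.** *Let $I$ be a basis of length $k\ge m$. The generators belonging to its rows with time at most $t$ span a space of dimension at most $m-\delta_t(I)$. In particular $\delta_t(I)\le m$.*

*Proof.* The basis has $k-t+\delta_t(I)$ rows later than $t$. They are independent forms in the coordinates $\xi_s$, $s>t-m$, of which there are at most $k-t+m$. These coordinates include those of $\Pi\xi$. If row $i$ has time at most $t$, all the later rows vanish on $\eta_i$. Counting dimensions gives the result. ∎

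**Notation 5.2.** In this Section the generators of $U_I$ are listed as $u_1,\dots,u_k$, from the latest row to the earliest. For $1\le l\le m$, let $\tau_l$ be the last time at which $I$ has depth $l$, and let
$$N_l:=k-\tau_l+l$$
be the number of rows of $I$ later than $\tau_l$. If depth $l$ is never reached, put $N_l=k$. Also put $N_0=0$.

The $N_l$ are non-decreasing, and they are strictly increasing if $I$ reaches depth $m$. By Proposition 5.1,

$$\dim\operatorname{span}\{u_i:i>N_l\}\le m-l,\qquad 1\le l\le m.\tag{5.1}$$

**Proposition 5.3.** *For $0\le j<m$,*
$$f_j(U_I)\le2\binom{m-1}{j}\prod_{l=1}^{m-1}(N_l+1).$$

*Proof.* For a list of vectors spanning $\mathbb R^m$, let $h(s)$ be the polynomial whose coefficient of $s^j$ counts the non-zero cells of codimension $j$. Write $\preceq$ for coefficientwise inequality. We show by induction on $m$ that

$$h(s)\preceq2(1+s)^{m-1}\prod_{l=1}^{m-1}(N_l+1)$$

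for every spanning list that satisfies (5.1) for $1\le l<m$. Vectors removed from a list are replaced by zero, so that indices do not change.

For $m=1$ we have $h=2$. Let $m\ge2$, and put
$$\bar h=2(1+s)^{m-2}\prod_{l=2}^{m-1}(N_l+1).$$
Let $N'$ be the least index such that the $u_i$ with $i>N'$ fail to span $\mathbb R^m$. Then $1\le N'\le N_1$, these vectors span a hyperplane, and $u_{N'}$ lies outside it. Within that hyperplane they satisfy the hypothesis with parameters $N_2,\dots,N_{m-1}$, so their polynomial $h'$ satisfies $h'\preceq\bar h$. The vectors with $i\ge N'$ generate a prism, and their polynomial is

$$(2+s)h'+2s^{m-1}\preceq(2+s)\bar h+s\bar h=2(1+s)\bar h .$$

Now add the remaining $N'-1$ vectors one at a time. When a non-zero vector $u$ is added, each cell cut by $u^\perp$ is replaced by two cells of the same codimension and one non-zero cell inside $u^\perp$. So the polynomial increases by at most $1+s$ times the polynomial of the arrangement induced on $u^\perp$. That arrangement is defined by the images of the vectors in $\mathbb R^m/\mathbb Ru$. These again satisfy the hypothesis with parameters $N_2,\dots,N_{m-1}$. Each addition therefore contributes at most $(1+s)\bar h$, and $h\preceq(N_1+1)(1+s)\bar h$. ∎

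**Proposition 5.4.** *Suppose the plant is generic and $I$ reaches depth $m$.*

*(i) If $i_1,\dots,i_m$ are distinct and $i_l\le N_l$ for each $l$, then $u_{i_1},\dots,u_{i_m}$ are independent.*

*(ii) For $0\le j<m$,*
$$f_j(U_I)\ge2\binom{m-1}{j}\prod_{l=1}^{m-1}(N_l-N_{l-1}).$$

*Proof.* (i) Let $J$ be the corresponding set of rows. If $\delta_t(I)=l\ge1$, then $t\le\tau_l$, so at most $m-l$ rows of $J$ have time at most $t$. Hence $\delta_t(I\setminus J)\le m$. This also holds when $\delta_t(I)=0$. Now apply Definition 3.2 and (4.2).

(ii) Work in the affine hyperplane $H=\{x^*:\langle x^*,u_{N_m}\rangle=1\}$. Choose $i_l$ with $N_{l-1}<i_l\le N_l$ for $1\le l<m$. By (i), the hyperplanes $u_{i_l}^\perp$ meet $H$ in a single point. No other hyperplane of the arrangement passes through it, by (i) again and because $u_i=0$ for $i>N_m$. Different choices therefore give different points.

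Fix a linear function on $H$ that is constant on no line of the induced arrangement. Near each of our points, that arrangement looks like the coordinate hyperplanes in $\mathbb R^{m-1}$. So there are exactly $\binom{m-1}j$ cells of codimension $j$ in $H$ on whose closure the function has this point as its unique minimizer. No cell is counted for two points. The negatives of these cells miss $H$, and supply the factor $2$. ∎

## 6. Renewal structure of the bases

Suppose a basis $I$ of length $k$ has depth zero at time $t$. Then $G_I$ is block lower triangular. By time invariance, $I$ is the concatenation $I'I''$ of bases of lengths $t$ and $k-t$, and

$$\operatorname{wt}(I'I'')=\operatorname{wt}(I')\operatorname{wt}(I'').\tag{6.1}$$

Conversely, any concatenation of bases is a basis.

A *block* is a basis whose depth is positive at all times strictly between $0$ and its length. The length of a block $\mathcal B$ is written $|\mathcal B|$. Every basis is a concatenation of blocks in exactly one way.

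### 6.1. Returns to depth zero

**Proposition 6.1.** *There is $\gamma\in(0,1)$, depending only on the plant, with the following property. Let $m\le t\le k-m$, and let $I$ have distribution $p_k$. Conditionally on the rows of $I$ with times outside the window $(t-m,t+m]$, the probability that $\delta_t(I)=0$ is at least $\gamma$.*

*Proof.* Let $O=O^-\cup O^+$ be the given rows, where $O^-$ precedes the window and $O^+$ follows it. The rows in the window are supported in the set $\Omega$ of columns with indices in $(t-2m,t+m]$. For $Q\subseteq\Omega$ with $|Q|=k-|O|$, let $D(Q)$ be the absolute determinant of the matrix formed by $G_O$ and the unit rows indexed by $Q$. By multilinearity,

$$\sum_{I\text{ extending }O}\operatorname{wt}(I)\le\kappa_1\sum_QD(Q).\tag{6.2}$$

Here the sum on the left is over the bases whose rows outside the window are exactly $O$. The constants $\kappa_1$ and $\kappa_2$ in this proof depend only on the plant.

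The rows of $O^-$ are supported in the columns up to $t$, and those of $O^+$ in the columns after $t$. So the matrix defining $D(Q)$ is block diagonal for this splitting of the columns. Either $D(Q)=0$, or both diagonal blocks are square.

In the first diagonal block, each unit row is a combination of the $2m$ rows of $G$ with times in $(t-m,t]$, because the Sylvester matrix is invertible. In the second, each unit row is a combination of $v_{t+1},\dots,v_{t+m}$ with their first $t$ columns deleted, because $d_0=1$. The coefficients of these combinations are bounded in terms of the plant.

Expand both determinants by multilinearity. By (6.1), each non-zero product of determinants that results is, in absolute value, the weight of a basis extending $O$ with depth zero at time $t$. Thus

$$D(Q)\le\kappa_2\sum_{I\text{ extending }O,\ \delta_t(I)=0}\operatorname{wt}(I).$$

There are at most $2^{3m}$ sets $Q$, so the result follows from (6.2). ∎

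**Proposition 6.2.** *There is $r\in(0,1]$ such that*

*(i) $\sum_{\mathcal B}\operatorname{wt}(\mathcal B)r^{|\mathcal B|}=1$, the sum being over all blocks;*

*(ii) the blocks of length $k$ contribute at most $(1-\gamma)^{\lfloor k/2m\rfloor}$ to this sum; and*

*(iii) the positive numbers $\omega_k:=W_kr^k$ converge to a positive limit.*

*Proof.* We have $W_k\ge1$, and by Hadamard's inequality $W_k$ grows at most exponentially. By (6.1), $W_{s+t}\ge W_sW_t$. So $W_k^{1/k}$ converges to its supremum, which we call $1/r$, and $\omega_k\le1$.

Proposition 6.1 gives $W_sW_t\ge\gamma W_{s+t}$ for $s,t\ge m$. Hence $W_{ik}\le(W_k/\gamma)^i$ for $k\ge m$, and letting $i\to\infty$ gives $\omega_k\ge\gamma$.

Let $\alpha_k$ be the total weight of the blocks of length $k$. For $0<\lambda<r$, unique decomposition into blocks gives
$$\sum_{k\ge0}W_k\lambda^k=\Big(1-\sum_{k\ge1}\alpha_k\lambda^k\Big)^{-1}.$$
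The left side tends to infinity as $\lambda\uparrow r$, which proves (i).

Apply Proposition 6.1 successively at $t=m,3m,5m,\dots$. The windows are disjoint, and the depth at an earlier such time is determined by rows outside the current window. Hence $\alpha_k/W_k\le(1-\gamma)^{\lfloor k/2m\rfloor}$, and (ii) follows from $\omega_k\le1$.

Finally, $q_t:=\alpha_tr^t$ is a probability distribution with $q_1>0$, and $\omega_k=\sum_{t=1}^kq_t\omega_{k-t}$ with $\omega_0=1$. Under these conditions the renewal theorem [5, Chapter XIII] states that $\omega_k\to1/\sum_ttq_t$. The limit is positive by (ii). ∎

### 6.2. The limiting basis

Let $\mathcal B_1,\mathcal B_2,\dots$ be independent random blocks, each taking the value $\mathcal B$ with probability $\operatorname{wt}(\mathcal B)r^{|\mathcal B|}$. They represent the blocks of a long basis, read backwards from its end.

Let $\pi_l$ be the probability that a random block reaches depth $l$. Then $\pi_1\ge\dots\ge\pi_m>0$. Indeed, the $2m$ rows with times $m+1,\dots,2m$ form a block of length $2m$ that reaches depth $m$, since their matrix is the Sylvester matrix.

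Let $M_l$ be the least $\nu$ for which $\mathcal B_\nu$ reaches depth $l$, and put

$$L_\nu:=|\mathcal B_1|+\dots+|\mathcal B_\nu|,\qquad I_\infty:=\mathcal B_{M_m}\cdots\mathcal B_2\mathcal B_1 .$$

The variable $M_l$ is geometric with mean $1/\pi_l$. For $\theta>1$ and any integer $\nu\ge0$, Markov's inequality gives

$$\Pr(L_{M_l}>x)\le(1-\pi_l)^\nu+\theta^{-x}\big(\mathbb E\,\theta^{|\mathcal B_1|}\big)^\nu .\tag{6.3}$$

By Proposition 6.2(ii) the expectation is finite for some $\theta>1$. Taking $\nu$ to be a small multiple of $x$ shows that the length $L_{M_m}$ of $I_\infty$ has an exponentially decaying tail.

**Proof of Theorem 3.5.** We show that

$$F_j(\infty)=\mathbb E\,f_j(U_{I_\infty}).\tag{6.4}$$

Suppose $I=I'I''$, where $I''$ reaches depth $m$. By Proposition 5.1 the generators belonging to $I'$ vanish. By block triangularity the others are the generators of $U_{I''}$. Hence $U_I=U_{I''}$.

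A basis that reaches depth $m$ ends in exactly one possible value $I''$ of $I_\infty$. If $I''$ has length $t\le k$, the $p_k$-probability of this ending is
$$\frac{\operatorname{wt}(I'')W_{k-t}}{W_k}=\Pr(I_\infty=I'')\,\frac{\omega_{k-t}}{\omega_k}.$$
The ratio $\omega_{k-t}/\omega_k$ is bounded uniformly in $k$ and $t$, and it tends to one for fixed $t$. Also $f_j(U_{I''})\le\Phi_j(t)=O(t^{m-1})$. By dominated convergence, the contribution of these bases to (3.1) tends to the right side of (6.4), which is finite.

The bases that never reach depth $m$ have total probability at most $\Pr(L_{M_m}>k)/\omega_k$. Their contribution is at most $\Phi_j(k)$ times this, and tends to zero. ∎

**Proof of Theorem 3.6.** Given $z\in Z_k$, the possible values of $z_{k+1}$ fill the interval $CS_k(z)+[-1-|n_0|,\,1+|n_0|]$. This is the successor criterion of [7]. Integrating its length and using (4.1),

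$$\Delta_k+2(1+|n_0|)=\frac{\operatorname{vol}Z_{k+1}}{\operatorname{vol}Z_k}=\frac{2W_{k+1}}{W_k}\longrightarrow\frac2r .$$

So $\Delta$ exists. The blocks that do not reach depth one are those of length one, and their total weight is $1+|n_0|$. Therefore

$$\pi_1=1-r(1+|n_0|)=\frac{\Delta}{\Delta+2(1+|n_0|)},$$

and $\Delta>0$.

In $I_\infty$, the last time at depth one is the penultimate time of $\mathcal B_{M_1}$. This block is followed by $M_1-1$ blocks of length one, so $N_1=M_1+1$. By (5.1) the generators have at most $N_1+1$ directions. For a generic plant they have exactly that many, by Proposition 5.4(i). Thus $f_0(U_{I_\infty})\le2(M_1+2)$, with equality in the generic case. By (6.4),

$$F_0(\infty)\le4+\frac2{\pi_1}=6+\frac{4(1+|n_0|)}{\Delta},$$

again with equality in the generic case. ∎

## 7. The limit for a noisy sensor

In this Section $P$ is stable, and all weights and probabilities refer to the plant $\varepsilon P$. Choose $\kappa>0$ and $0<\beta<1<\theta$ such that $|g_t|\le\kappa\beta^t$ and $\beta\theta^2<1$. Put $g_t=0$ for $t<0$.

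For a basis $I$, let $X$ be the set of times $t$ with $v_t\notin I$, and let $Y$ be the set of times $t$ with $y_t\in I$. These sets have the same size $s$, called the *degree* of $I$. Changing variables from $\xi$ to $v$, which has determinant one, gives

$$\operatorname{wt}(I)=\varepsilon^s\,\big|\det(g_{b-a})_{b\in Y,\,a\in X}\big|,\qquad \delta_t(I)=|X\cap[1,t]|-|Y\cap[1,t]| .\tag{7.1}$$

**Proposition 7.1.** *There is a constant $\kappa_3$, independent of $\varepsilon$ and $s$, such that for $s\ge1$,*
$$\sum_{\mathcal B\text{ of degree }s}\operatorname{wt}(\mathcal B)\,\theta^{|\mathcal B|}\le(\kappa_3\varepsilon)^s .$$

*Proof.* Expand the determinant in (7.1) for a block of length $k$. A non-zero term pairs the elements $a_1<\dots<a_s$ of $X$ with the elements $a_p+\ell_p$ of $Y$, where $\ell_p\ge0$. The depth at time $t$ is the number of $p$ with $a_p\le t<a_p+\ell_p$. It is positive for $1\le t<k$, so

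$$a_1=1,\qquad k=\max_p(a_p+\ell_p),\qquad k-1\le\sum_p\ell_p .$$

The block and the term are thus determined by the $\ell_p$ and the gaps $e_p=a_{p+1}-a_p\ge1$. Since $\sum_pe_p\le k-1$,

$$\theta^k\prod_{p=1}^s|g_{\ell_p}|\le\theta\kappa^s\prod_{p=1}^s(\beta\theta^2)^{\ell_p}\prod_{p=1}^{s-1}\theta^{-e_p}.$$

Summing these geometric series over all $\ell_p\ge0$ and $e_p\ge1$ gives the result. ∎

**Proposition 7.2.** *For $1\le l\le m$ we have $0<\mu_l<\infty$, and $\pi_l\sim\mu_l\varepsilon^l$ as $\varepsilon\downarrow0$. Moreover, $\mathbb E(|\mathcal B_1|-1)=O(\varepsilon)$ and $\mathbb E\,\theta^{|\mathcal B_1|}\le\theta+O(\varepsilon)$.*

*Proof.* The only block of degree zero is $\{v_1\}$, which has length one and weight one. Since $r\le1$, Propositions 6.2(i) and 7.1 give $r=1-O(\varepsilon)$, and also the two moment bounds.

A block that reaches depth $l$ has degree at least $l$. Those of larger degree have total probability $O(\varepsilon^{l+1})$. A block of degree $l$ reaches depth $l$ exactly when $\max X<\min Y$. Conversely, any $l$-element sets $X,Y$ with $\min X=1$, $\max X<\min Y$ and non-zero determinant define such a block, of length $\max Y$.

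Measure the elements of $X$ backwards from $\max X$, and those of $Y$ forwards from $\max X$. Comparison with (3.2) shows that these blocks have total weight $\mu_l\varepsilon^l$. So $\mu_l<\infty$ by Proposition 7.1. Since $r\to1$, dominated convergence gives $\pi_l/\varepsilon^l\to\mu_l$.

If $\mu_l=0$, the rows $a=0,\dots,l-1$ of the Hankel matrix $(g_{a+b})_{b\ge1}$ are dependent. Say $\sum_ac_ag_{a+b}=0$ for all $b\ge1$, with $c\ne0$. Then $P(\lambda)\sum_ac_a\lambda^{l-1-a}$ is a polynomial of degree less than $l$. So $P$ is a ratio of polynomials of degree less than $m$, contrary to minimality. ∎

**Proof of Theorem 3.7.** For $m=1$ there is nothing more to prove, since $F_0(k)=2$. Let $m\ge2$, and let $N_l$ refer to the basis $I_\infty$. The rows counted by $N_l$ are all those of $\mathcal B_1,\dots,\mathcal B_{M_l-1}$ and some of those of $\mathcal B_{M_l}$. Hence

$$M_l\le N_l\le L_{M_l}.\tag{7.2}$$

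For integers $0=\nu_0\le\nu_1\le\dots\le\nu_{m-1}$, independence of the blocks gives

$$\Pr(M_l>\nu_l\text{ for }1\le l<m)=\prod_{l=1}^{m-1}(1-\pi_l)^{\nu_l-\nu_{l-1}} .$$

Take $\nu_l=\lfloor x_l/\pi_l\rfloor$ with fixed $x_l>0$. By Proposition 7.2, $\pi_1\to0$ and $\pi_l/\pi_{l-1}\to0$. So the $\nu_l$ are increasing for small $\varepsilon$, and the product tends to $\exp(-\sum_lx_l)$. Therefore $(\pi_lM_l)_{1\le l<m}$ converges in distribution to independent exponential variables $E_1,\dots,E_{m-1}$ of mean one.

Each $M_l$ is a stopping time. By Wald's identity,

$$\pi_l\,\mathbb E(L_{M_l}-M_l)=\mathbb E(|\mathcal B_1|-1)=O(\varepsilon).$$

By (7.2), $(\pi_lN_l)_{1\le l<m}$ has the same limit in distribution, and $\pi_lN_{l-1}\to0$ in probability. Hence both

$$\prod_{l=1}^{m-1}\pi_l(N_l+1)\qquad\text{and}\qquad\prod_{l=1}^{m-1}\pi_l(N_l-N_{l-1})\tag{7.3}$$

converge in distribution to $E_1\cdots E_{m-1}$.

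For small $\varepsilon$ we have $\mathbb E\,\theta^{|\mathcal B_1|}\le\theta^2$. Apply (6.3) with $x/\pi_l$ in place of $x$ and with $\nu=\lfloor x/(4\pi_l)\rfloor$. This gives

$$\Pr(\pi_lN_l>x)\le\exp(1-x/4)+\theta^{-x/2}.$$

All moments of $\pi_lN_l$ are thus bounded uniformly in small $\varepsilon$. By Hölder's inequality the products (7.3) are uniformly integrable, so their expectations tend to one.

Now use (6.4). Proposition 5.3 gives

$$\limsup_{\varepsilon\downarrow0}\ \pi_1\cdots\pi_{m-1}\,F_j(\infty;\varepsilon P)\le2\binom{m-1}j .$$

If $P$ is generic then so is $\varepsilon P$, and Proposition 5.4(ii) gives the matching lower limit. Finally,
$$\pi_1\cdots\pi_{m-1}\sim\mu_1\cdots\mu_{m-1}\,\varepsilon^{m(m-1)/2}$$
by Proposition 7.2. ∎

## 8. Further results and discussion

Formula (3.1) treats the two kinds of disturbance alike, and this gives a second asymptotic law.

**Corollary 8.1.** *Suppose $P$ is generic and $\hat n$ has no zero in $|\lambda|\le1$. Then for $0\le j<m$,*
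$$\lim_{\rho\to\infty}\rho^{-m(m-1)/2}F_j(\infty;\rho P)=\frac{2\binom{m-1}j}{\mu_1(1/P)\cdots\mu_{m-1}(1/P)} .$$

*Proof.* When $n_0\ne0$, passing from a plant to its reciprocal exchanges the two rows at each time and divides $G$ by $n_0$. This preserves genericity, the probabilities $p_k(I)$ and the face numbers of the $U_I$. Hence $F_j(\infty;\rho P)=F_j(\infty;\rho^{-1}P^{-1})$. The plant $1/P$ is stable, so Theorem 3.7 applies. ∎

For a generic plant of order at least two that is stable and has a stable causal inverse, both very noisy and very accurate sensors therefore produce complicated uncertainty sets. The exponent is $1$ at order two, $10$ at order five and $15$ at order six. This is in keeping with the steep dependence on order reported in [8], although we do not claim that those simulations sample our average.

By Markov's inequality, at any time $k$ at most a fraction $1/x$ of the possible records, measured by volume, give more than $x\sup_kF_j(k)$ faces of dimension $j$. This threshold is finite by Theorem 3.5, and does not depend on $k$.

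The proof of (3.1) used neither time invariance nor the band structure of $G$. It applies equally to time-varying multivariable plants with a known initial state and a separate interval bound on each disturbance and sensor error, provided the reachable set has full dimension. The zonotopes then have one generator for each scalar process disturbance, however many sensors there are. The later results do use time invariance.

Two questions remain. The identity (3.1) determines only means, and says nothing exact about the distribution of the face numbers over the records. Also, the counterpart of (3.3) for unstable plants needs a different argument, since Proposition 7.1 relies on decay of the impulse response.

## Appendix

**Proof of Proposition 3.3.** Consider either of the two classes of plants. Fix $k$, $I$ and $J$ as in Definition 3.2, where $I$ is a basis for at least one plant in the class. There are countably many such triples. It therefore suffices to show that the minor with rows $I\setminus J$ and columns $1,\dots,k-m$ is a non-zero polynomial in the free coefficients.

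Number the rows of $G$ from $1$ to $2k$, so that $y_t$ is row $2t-1$ and $v_t$ is row $2t$. The *band* of a row with time $t$ is the interval $[t-m,t]$, except that the band of $y_t$ is $[t-m,t-1]$ in the class $n_0=0$. In both classes, the right ends of the bands are non-decreasing in the row number.

Let $i_1<\dots<i_{k-m}$ be the rows of $I\setminus J$. We claim that column $q$ lies in the band of row $i_q$.

The first $q$ rows of $I$ are independent for some plant, so the band of the $q$th row of $I$ has right end at least $q$. Row $i_q$ comes no earlier, so the same is true of it. If row $i_q$ had time greater than $q+m$, then $\delta_{q+m}(I\setminus J)\ge m+1$, which is excluded. So its band has left end at most $q$, and the claim is proved.

Now substitute $d_l=s^{(2l)^2}$ and $n_l=s^{(2l-1)^2}$, keeping $n_0=0$ in the second class. The entry of $G$ in row $i$ and column $q$ becomes $s^{(i-2q)^2}$ inside the band, and zero outside it. The term of the minor indexed by a permutation $\varpi$ is either zero or $\pm s^{e(\varpi)}$, where

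$$e(\varpi)=\sum_q\big(i_q-2\varpi(q)\big)^2 .$$

By the rearrangement inequality, the identity is the unique minimizer of $e$. Its term is non-zero by the claim. Hence the minor is a non-zero polynomial. ∎
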